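# Linear Classifiers Unlearn Logarithmically Many Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained by gradient descent on separable data can drift away from the true boundary before returning to it. Vedantam, Das and Lakshminarayanan explained this with three phases, of which one is an unlearning phase caused by imbalanced support vectors. We determine how many phases occur on $N$ independent samples in fixed dimension. When the classes are balanced near the boundary, a long regime precedes support-vector dominance. In it, the rescaled classifier converges to a stationary Gaussian process indexed by the logarithm of the weight norm. For the exponential loss, this is the process that governs the real roots of random polynomials. On symmetric data, the model then unlearns $\left(\frac{1+\sqrt3}{4\pi}+o(1)\right)\log N$ times before its test error settles at $N^{-1+o(1)}$. The constant does not depend on the density, dimension, margin or step size. An imbalance that vanishes to order $k$ at the boundary multiplies it by $2k/(2k+1)$. We also treat the logistic loss and obtain the limiting learning curve and the generalization time.

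## 1 Introduction

Test performance can keep changing long after a model has fitted its training set, and it need not change monotonically (Nakkiran et al., 2020; Power et al., 2022). For linear classification of separable data, the endpoint is understood: gradient descent converges in direction to the maximum-margin separator (Soudry et al., 2018). Much less is known about the route.

Vedantam, Das and Lakshminarayanan (2026) studied this route through the learnable bias. They found that it tracks half the log-ratio of the exponential weights of the two classes, and they divided training into a population phase, an unlearning phase and a generalization phase. Their theorems concern a fixed dataset whose maximum-margin separator passes exactly through the origin, which they arrange by planting support vectors. Their first experiment uses an ordinary random sample. It also shows unlearning, and they note that it falls outside this assumption.

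**Our contribution.** We analyze discrete gradient descent on random samples, over horizons that grow with $N$.

**Question 1.** What path does the classifier follow before the support vectors take over?

**Answer.** It first follows the population. If the classes are balanced at the boundary, it then follows an explicit stationary Gaussian process, after rescaling (Theorem 4.1). The support vectors carry a vanishing share of the weight throughout (Proposition 4.3).

**Question 2.** How many times does the model unlearn?

**Answer.** The number is an explicit constant times $\log N$ (Theorem 4.2 and Corollary 4.6). These episodes can be large: for every fixed $\Lambda$, the test error rises and falls by a factor $\Lambda$ at least a constant times $\log N$ times (Theorem 4.4). With zero margin, this happens without any distribution shift.

## 2 Related Work

Implicit-bias theory describes a fixed dataset as $t\to\infty$ (Soudry et al., 2018; Ji and Telgarsky, 2021). Our splitting of the iterate into a growing component and a transverse component held by a convex potential comes from this literature; see also Wu et al. (2023). Finite-time results include margin bounds (Shamir, 2021), early weak alignment (Bao, 2026), and piecewise linear limit paths at large initialization (Xiao and Jia, 2026). Delayed generalization has been derived from weight decay (Lyu et al., 2024; Xu et al., 2026) and from near-separability (Beck et al., 2025). Bodin and Macris (2022) obtain several epoch-wise descents in regression from a covariance with several scales.

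In our setting the distribution has a single scale, and the number of descents grows because of sampling alone. Dombry and Duchamps (2026) prove a functional central limit theorem for kernel gradient flow in unscaled time. Our limit arises at times diverging with $N$, when a vanishing fraction of the sample drives the dynamics. We know of no earlier limit law or phase count in this regime.

Several ingredients have precedents. The time exponent $1/3$ appears in population analyses of cross-entropy training (Liu et al., 2026). The error scale $(Nr)^{-1/2}$ is familiar from logistic models with signal strength $r$ (Hsu and Mazumdar, 2024). Logarithmic root counts go back to Kac (1943); see Aymone et al. (2024) for Dirichlet series. The process with hyperbolic secant covariance is central in Dembo et al. (2002), and Iksanov et al. (2016) count zeros through functional limits, as we do.

## 3 Model Setup and Notation

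The training points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le N$, are drawn independently from a fixed distribution $\mathcal P$. There are a unit vector $w_*$ and a margin $\gamma\ge0$ with $y\,w_*^\top x\ge\gamma$. Write $x^\perp\in\mathbb R^{d-1}$ for the component orthogonal to $w_*$. For a classifier $(w,b)$, set
$$s=y\,w_*^\top x-\gamma,\qquad \xi=y\,(x^\perp,1),\qquad r=w_*^\top w,\qquad v=(w^\perp,b).$$
Then $y(w^\top x+b)=r(\gamma+s)+v^\top\xi$. The true boundary corresponds to $v=0$. A subscript $b$ denotes the last coordinate of a vector.

**Assumption 3.1 (Regular boundary).** The input has a density and $\|x\|\le R$. The law of $(s,\xi)$ is $ds\,\mu_s(d\xi)$, with finite measures satisfying $\|\mu_s-\mu_0\|_{TV}\le Cs$ for $s\ge0$. Moreover $\mu_0\{u^\top\xi<0\}>0$ for every $u\ne0$.

The last condition says that every tilt or shift of the boundary moves it toward some of the closest points.

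**Loss and update.** Let $\ell$ be the exponential or the logistic loss. We run gradient descent from zero on $\mathcal L=\frac1N\sum_i\ell(y_i(w^\top x_i+b))$, with a fixed step size $0<\eta\le1/(R^2+1)$. The loss enters the limits through the profile
$$\varphi(a)=\begin{cases}1/(1+e^a)&\text{for the logistic loss with }\gamma=0,\\ e^{-a}&\text{in all other cases.}\end{cases}$$
Define
$$\Sigma=\int\xi\xi^\top d\mu_0,\qquad m(s)=\int\xi\,d\mu_s,\qquad M^\infty(v)=\int\!\!\int_0^\infty\varphi(a+v^\top\xi)\,\xi\,da\,d\mu_0.$$
By Assumption 3.1, $\Sigma$ is positive definite, and $-M^\infty$ is the gradient of a strictly convex function that tends to infinity. So $M^\infty$ has a unique zero $v_\infty$, and $v_\infty=0$ exactly when $m(0)=0$.

**Assumption 3.2 (Order of imbalance).** One of the following holds.

- $k=0$: $m(0)\neq0$ and $b_\infty:=(v_\infty)_b\ne0$.
- $1\le k<\infty$: $m(s)=m_ks^k+O(s^{k+1})$ with $(\Sigma^{-1}m_k)_b\ne0$.
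- $k=\infty$ (symmetric data): $m\equiv0$.

For $k=\infty$, expressions in $k$ are read as their limits.

**Clock.** With $a_*=\iint a\,\varphi(a+v_\infty^\top\xi)\,da\,d\mu_0$, let
$$\bar r(t)=(3\eta a_*t)^{1/3}\ \text{ if }\gamma=0,\qquad \bar r(t)=\gamma^{-1}\log t\ \text{ if }\gamma>0.$$
We write $a\ll b$ for $a/b\to0$ as $N\to\infty$. Lemma B.4 shows that $r_t/\bar r(t)\to1$ in probability when $1\ll\bar r(t)\ll N$.

**Test error.** The test distribution satisfies Assumption 3.1 with the same $w_*$ and margin zero. If $\gamma=0$, it may be $\mathcal P$ itself. Put $\Gamma(v)=\int\max(0,-v^\top\xi)\,d\mu_0^{\rm test}$, so that $\Gamma(v)\asymp\|v\|$. For $r>0$, the test error is
$$\mathcal E=\int_0^\infty\mu_s^{\rm test}\{v^\top\xi\le-rs\}\,ds=\frac{\Gamma(v)}{r}+O\Big(\frac{\|v\|^2}{r^2}\Big).\tag{1}$$

Like Vedantam et al., we detect unlearning through the offset $D(t)=|b_t|/\|w_t\|$ of the hyperplane, with $D=0$ when $w=0$.

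**Definition 3.3.** An *unlearning phase* is a maximal run of consecutive steps with $D(t+1)>D(t)$. Let $U(T)$ be the number that begin before time $T$. The *generalization time* $T_Q(\epsilon)$ is the first time from which $\mathcal E(t)\le\epsilon$ forever.

No smoothing or threshold is used in $U$.

## 4 Model Learns in Logarithmically Many Phases

Assumptions 3.1 and 3.2 hold throughout.

### 4.1 Theoretical Result on Learning Phases

**Theorem 4.1 (Gaussian limit).** Let $k\ge1$ and $N^{1/(2k+1)}\ll\rho_N\ll N$. Let $t_N(\tau)$ be the first $t$ with $\bar r(t)\ge\rho_Ne^\tau$. Then, in distribution and locally uniformly in $\tau\in\mathbb R$,
$$\sqrt{\frac{N}{\rho_Ne^\tau}}\;v_{t_N(\tau)}\Rightarrow G(\tau),\qquad \sqrt{N\rho_Ne^\tau}\;\mathcal E(t_N(\tau))\Rightarrow\Gamma(G(\tau)).$$
Here $G$ is the centered stationary Gaussian process with
$$\mathbb E\,G(0)G(\tau)^\top=\frac{\Sigma^{-1}}{\varphi(0)^2}\int_0^\infty e^{\tau/2}\varphi(a)\varphi(e^\tau a)\,da.$$
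For $\varphi(a)=e^{-a}$, this covariance is $\frac12\operatorname{sech}(\tau/2)\,\Sigma^{-1}$.

The proof is in Appendix B.4. For $\gamma=0$, the learning curve in this regime is therefore $N^{-1/2}t^{-1/6}$ times a stationary random function of $\log t$. Its relative fluctuations do not shrink as $N$ grows.

To count the phases, put $\psi_0=\varphi$ and $\psi_1(a)=a\varphi'(a)$. With norms in $L^2(0,\infty)$, define
$$\nu_l=\frac{\|\psi_l/2+a\psi_l'\|}{\|\psi_l\|},\qquad c_\varphi=\frac{\nu_0+\nu_1}{2\pi}.$$
For $\varphi(a)=e^{-a}$, direct integration gives $\nu_0=1/2$ and $\nu_1=\sqrt3/2$, so
$$c_\varphi=\frac{1+\sqrt3}{4\pi}\approx0.217.$$
For the logistic loss with zero margin, $c_\varphi\approx0.253$.

**Theorem 4.2 (Number of phases).** Let $T=T_N$ satisfy $\bar r(T)\ll N$, and put
$$L_N=\max\Big(0,\ \log\frac{\bar r(T)}{N^{1/(2k+1)}}\Big).$$
If $L_N$ is bounded, then $U(T)=O_P(1)$. If $L_N\to\infty$, then
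$$U(T)/L_N\to c_\varphi\quad\text{in probability},$$
and the bias changes sign $(\nu_0/\pi+o_P(1))L_N$ times before $T$.

The proof is in Appendix B.5. On symmetric data, the count within these horizons grows like $\frac13c_\varphi\log T$ without a margin and like $c_\varphi\log\log T$ with one.

### 4.2 Population, fluctuation and support-vector regimes

The mechanism is easiest to see for $d=1$ and the exponential loss. The equilibrium of the bias identified by Vedantam et al. then has the sign of
$$\sum_i y_i\,e^{-rs_i}.$$
On symmetric data, this is a polynomial in $e^{-r}$ with random signs and random real exponents. About $N/r$ points contribute to it. Each doubling of $r$ effectively discards half of them, and the rest have a new random imbalance. There are about $\log_2N$ doublings before only a few points remain.

In general, the population contributes a term of order $r^{-k}$ to $v$, and sampling contributes one of order $\sqrt{r/N}$. The population dominates for $r\ll N^{1/(2k+1)}$, and there the offset decreases after an initial transient. Fluctuations dominate from that scale until $r$ is of order $N$. For $k=0$ this middle regime is empty.

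**Proposition 4.3.** (a) If $1\ll\bar r(t)\ll N$, the support vectors of the sample carry a fraction $O_P(\bar r(t)/N)$ of the total weight $\sum_i|\ell'(y_i(w_t^\top x_i+b_t))|$.

(b) For each fixed $c>0$, $\sup\{\mathcal E(t):r_t\ge cN\}=O_P(1/N)$.

The proof is in Appendix B.6. By part (a), all the phases counted in Theorem 4.2 lie inside what the three-phase description calls Phase 1.

### 4.3 Effect of learning phases on generalization

**Theorem 4.4.** In the setting of Theorem 4.2, suppose $L_N\to\infty$. For every $\Lambda>1$ there is $c_\Lambda>0$ such that the following holds with probability tending to one. There are at least $c_\Lambda L_N$ disjoint intervals $[t,t'']\subset[0,T]$, each containing a time $t'$ with
$$\mathcal E(t')>\Lambda\max\big(\mathcal E(t),\mathcal E(t'')\big).$$

### 4.4 Theoretical Result on Generalization Time

**Theorem 4.5.** Let $1/N\ll\epsilon\ll1$, and suppose that
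$$\rho_N:=\epsilon^{-1/(k+1)}+\frac1{N\epsilon^2}\to\infty.$$
Then $\bar r(T_Q(\epsilon))/\rho_N$ and its reciprocal are both $O_P(1)$. If $\gamma>0$, the training accuracy equals one from time $O_P(1)$ onward.

Thus $T_Q(\epsilon)$ has order $\rho_N^3$ when $\gamma=0$, and $\log T_Q(\epsilon)$ has order $\rho_N$ when $\gamma>0$.

**Corollary 4.6.** If $\epsilon=N^{-1+o(1)}$ and $N\epsilon\to\infty$, then
$$\frac{U(T_Q(\epsilon))}{\log N}\to\frac{2k}{2k+1}\,c_\varphi\quad\text{in probability}.$$

These three results are proved in Appendix B.6.

## 5 Datasets Covered by the Results

**The cube.** Vedantam et al. sample uniformly from $[-5,5]^d$ with a thin slab removed, and take $w_*\propto(1,\dots,1)$. Interior parallel sections of a convex body vary in a Lipschitz way in measure. Permutation and central symmetry give $m\equiv0$, so $k=\infty$. At their sample size $N=2000$, the leading term $c_\varphi\log N$ is about $1.7$. Informally, this suggests why an experiment of that size can show a single dip.

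**Smooth densities.** Let $\gamma=0$, and let the input have a compactly supported $C^2$ density $f$ that is positive somewhere on the boundary. Then
$$m(s)=2s\int(x^\perp,1)\,\partial_{w_*}f\,dx^\perp+O(s^2),$$
where the integral is over the boundary. Continuity of $f$ already forces $m(0)=0$. Generically $k=1$, and the count is $\frac23c_\varphi\log N$. Repeated unlearning therefore needs no symmetry.

**Reweighted classes.** Give the two classes of the cube probabilities $\pi_+\ne\pi_-$. Then $k=0$, and $b_\infty=\frac12\log(\pi_+/\pi_-)$ for the exponential loss. This is the population analogue of the bias limit of Vedantam et al., and the count in Theorem 4.2 stays bounded.

## 6 Conclusion and Limitations

On random separable data, the number of phases is set by how well the classes balance at the boundary. With an imbalance it is bounded. Otherwise it grows like $\log N$, at a rate given by the zeros and critical points of one Gaussian process.

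We assume fixed dimension, bounded inputs, zero initialization and positive density at the edge of the margin. We do not count phases once $r$ is of order $N$; by then the test error stays $O_P(1/N)$. The exact constant concerns the offset, and for the test error we prove a logarithmic lower bound. When $\gamma>0$, the error under $\mathcal P$ itself vanishes quickly, so the effect requires test points near the boundary. We ran no experiments.

# Supplementary Materials

## A Notation

We use $\tau=\log r$ as the independent variable, and define
$$n=\sqrt{r/N},\qquad\omega=r^{-1}+n,\qquad\sigma=r^{-\max(k,1)}+n,\qquad S=\sigma\omega^{-1/8},\qquad\delta=\sigma\omega^{3/4}.$$
These functions of $\tau$ have bounded logarithmic derivatives, and $\sigma\le\omega$. Let $I(q)=[\log q,\log(N/q)]$. For $a>0$, summing over integers gives
$$\sum_{j\in I(q)}\omega(j)^a\le C_a\,q^{-a/2}.\tag{2}$$

"With high probability" (w.h.p.) means with probability at least $1-\alpha$ for all large $N$, where $\alpha>0$ is fixed but arbitrary. The constants $c,C,q$ may depend on $\alpha$ and the model, but never on $N$. We enlarge $q$ finitely many times. This preserves earlier bounds with their constants.

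A family of matrices $B$ is *coercive* if $u^\top Bu\ge c\|u\|^2$ and $\|B\|\le C$. This property is preserved by averaging and by multiplication by scalars of order one.

Let $\varphi_r(a)=1/(e^a+\chi e^{-\gamma r})$, where $\chi=0$ for the exponential loss and $\chi=1$ for the logistic loss. Then $-\ell'(\gamma r+a)=e^{-\gamma r}\varphi_r(a)$. Set
$$M(\tau,v)=\frac rN\sum_i\varphi_r(rs_i+v^\top\xi_i)\,\xi_i,\qquad A_l(\tau,v)=\frac rN\sum_i\varphi_r(rs_i+v^\top\xi_i)(rs_i)^l.$$
With $A=\gamma A_0+A_1/r$ and $h=\eta e^{-\gamma r}/r$, gradient descent reads, for $r_t>0$,
$$v_{t+1}=v_t+h_tM(\tau_t,v_t),\qquad r_{t+1}=r_t+h_tA(\tau_t,v_t).\tag{3}$$
Finally, put $A_l^\infty(v)=\iint a^l\varphi(a+v^\top\xi)\,da\,d\mu_0$, $H=-\partial_vM^\infty(v_\infty)$, and
$$V(\tau)=H^{-1}\frac rN\sum_i\varphi(rs_i+v_\infty^\top\xi_i)\,\xi_i.$$
The matrix $-\partial_vM^\infty(v)=\int\varphi(v^\top\xi)\xi\xi^\top d\mu_0$ is coercive on bounded sets. For $k\ge1$, $H=\varphi(0)\Sigma$.

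## B Proofs

### B.1 A bound valid at all times

**Lemma B.1.** W.h.p., $\|v_t\|\le C(1+r_t/N)$ for all $t$. Moreover, $r_t$ increases to infinity in steps of size at most one, and it reaches any fixed level within a number of steps bounded independently of $N$.

*Proof.* Let $\bar g$ be the average of $|\ell'|$ over the sample. We claim $\bar g\le1$. This is clear for the logistic loss. For the exponential loss, $\bar g=\mathcal L$ starts at $1$. While $\mathcal L\le1$, each margin changes by at most one per step, and $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$\mathcal L_{t+1}\le\mathcal L_t-\eta\big(1-\eta(R^2+1)\mathcal L_t\big)\|\nabla\mathcal L_t\|^2\le\mathcal L_t.$$
This proves the claim, so every step has length at most one.

By compactness of the sphere, there are $c_1>0$ and finitely many sets $E$ of positive $\mu_0$-measure such that each unit $u$ satisfies $u^\top\xi\le-c_1$ on one of them. Assumption 3.1 gives $\mathbb P(s\le x)\le Cx$, and $\mathbb P(s\le x,\xi\in E)\ge cx$ for $x$ below some $x_0>0$. Apply Chernoff's bound at dyadic values of $x$. For a large $C_1$, w.h.p. and for all $x\ge C_1/N$,
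$$\#\{s_i\le x\}\le CNx,\qquad\#\{s_i\le x,\ \xi_i\in E\}\ge cNx\quad(\text{the latter for }x\le x_0).$$
Given $r\ge0$, take $x=\max(x_0/(1+r),C_1/N)$. The first bound and integration by parts give $\sum_ie^{-rs_i}\le CNx$.

Suppose $\|v\|\ge K(1+r/N)$ with $K$ large, so that $rx\le c_1\|v\|$. Consider
$$\sum_i\varphi_r(rs_i+v^\top\xi_i)\,(v^\top\xi_i+1).$$
Term $i$ is at most $e^{-rs_i}$, because $(1+a)e^{-a}\le1$. At least $cNx$ indices have $s_i\le x$ and $v^\top\xi_i\le-c_1\|v\|$. For these, $\varphi_r\ge1/2$, and the term is at most $-(c_1K-1)/2$. So the sum is negative for large $K$. At such an iterate,
$$\|v_{t+1}\|^2\le\|v_t\|^2-2\eta\bar g+\eta^2(R^2+1)\bar g^2\le\|v_t\|^2.$$
Since $r_t$ increases, induction gives $\|v_t\|\le K(1+r_t/N)+1$.

Finally, while $r_t\le\rho$, all margins are bounded, so $r_{t+1}-r_t\ge c(\rho)N^{-1}\sum_is_i$. This average tends to $\mathbb Es>0$. ∎

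From now on, $v$ ranges over a fixed ball that contains the $2$-neighborhoods of $v_\infty$ and of all iterates with $r_t\le N$.

### B.2 Concentration

**Lemma B.2.** W.h.p., the following bounds hold on $I(q)$, together with their derivatives in $(\tau,v)$ up to order five:
$$M-M^\infty=O(\omega^{7/8}),\qquad A_l-A_l^\infty=O(\omega^{7/8})\quad(l=0,1),$$
$$V=O(S),\qquad M(\tau,v_\infty)-HV=O(S/r).$$

*Proof.* Each of $M$, $A_0$, $A_1$, $V$ and $r(M(\tau,v_\infty)-HV)$ has the form $\frac rN\sum_if(\tau,v;s_i,\xi_i)$, where every derivative of $f$ in $(\tau,v)$ is $O(e^{-rs/2})$. For the last function, this holds because $\varphi_r-\varphi$ is either zero or carries a factor $e^{-\gamma r}$ with $\gamma>0$. Every derivative of these five functions therefore has variance $O(r/N)$.

Center the five functions. Let $n(j)K_j$ be the sum of their $C^5$ norms on $[j-1,j+2]$ times the ball. Sobolev embedding bounds a squared $C^5$ norm by the integrals of finitely many squared derivatives. Hence
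$$\mathbb EK_j^2\le C.\tag{4}$$
By Chebyshev's inequality and (2), w.h.p. $K_j\le\omega(j)^{-1/8}$ for all $j\in I(q)$. This bounds the centered parts as claimed.

For the means, replacing $\mu_s$ by $\mu_0$ costs at most $Cr\int se^{-rs/2}ds=O(1/r)$ in every derivative. Replacing $\varphi_r$ by $\varphi$ costs an exponentially small amount. This proves the first two bounds, and also the last two when $k=0$.

For $k\ge1$, we have $\mathbb EV=H^{-1}r\int\varphi(rs)m(s)\,ds$. This vanishes if $k=\infty$. Otherwise, with derivatives,
$$\mathbb EV=u_kr^{-k}+O(r^{-k-1}),\qquad u_k=H^{-1}m_k\int_0^\infty a^k\varphi(a)\,da,\qquad (u_k)_b\neq0.\tag{5}$$
The mean of $M(\tau,v_\infty)-HV$ is $r\int(\varphi_r-\varphi)(rs)m(s)\,ds$. It is $O(r^{-k-1})$ with derivatives, and zero if $k=\infty$. ∎

### B.3 Tracking with two derivatives

Uniform closeness of two curves does not control their numbers of turning points. The next lemma gives the stronger approximation that we need.

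**Lemma B.3.** W.h.p., there is a curve $v(\tau)=v_\infty+V(\tau)+\zeta(\tau)$ on $I(q)$ that passes through the iterates $(\tau_t,v_t)$, has a Lipschitz derivative, and satisfies
$$\|\zeta\|+\|\zeta'\|+\|\zeta''\|\le C\delta\quad\text{almost everywhere}.$$

*Proof.* **A contraction principle.** Suppose that along the iterates in $I(q)$,
$$u_{t+1}=(I-h_tB_t)u_t+O(h_t\delta_t),\qquad B_t\text{ coercive}.\tag{6}$$
For large $q$, we have $\|I-h_tB_t\|\le1-ch_t$. By (3), $\delta_t/\delta_{t+1}\le1+Ch_t/r_t$. Thus
$$\frac{\|u_{t+1}\|}{\delta_{t+1}}\le\Big(1-\frac{ch_t}2\Big)\frac{\|u_t\|}{\delta_t}+Ch_t.$$
So $u_t=O(\delta_t)$ throughout, provided this holds at the first iterate in $I(q)$. We apply this three times, enlarging $q$ before each application.

**An exact recursion.** Put $\lambda=\log(1+hA/r)$ and $\kappa=\lambda/h$, so that $\tau_{t+1}-\tau_t=\lambda_t$. By Lemma B.2, $A\asymp\gamma+1/r$, and $\log A$ has bounded derivatives. Consequently $\lambda=O(r^{-2})$ and $cr^{-2}\le\kappa\le C/r$, and both $\lambda$ and $\log\kappa$ have bounded derivatives of orders one to three.

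At $v=v_\infty+V(\tau)+\zeta$, define
$$F(\tau,\zeta)=M(\tau,v)-\kappa\int_0^1V'(\tau+x\lambda)\,dx,\qquad Q=F/\kappa.$$
By (3), the remainder $\zeta_t=v_t-v_\infty-V(\tau_t)$ satisfies exactly
$$\zeta_{t+1}-\zeta_t=h_tF(\tau_t,\zeta_t)=\lambda_tQ(\tau_t,\zeta_t).\tag{7}$$
By Lemma B.2, $F$ has bounded derivatives up to order three, and $-F_\zeta$ is coercive. Also,
$$F(\tau,0)=\big[M(\tau,v_\infty)-HV\big]+\Big[H+\int_0^1\partial_vM(\tau,v_\infty+xV)\,dx\Big]V+O(S/r).$$
The second bracket is $O(\omega^{7/8})$, and all these estimates survive two derivatives in $\tau$. So $F(\tau,0)$ and its first two derivatives are $O(S\omega^{7/8})=O(\delta)$.

**The remainder.** Expanding (7) around $\zeta=0$ gives (6) for $\zeta_t$. It remains to check the first iterate in $I(q)$, which has bounded index by Lemma B.1.

If $k<\infty$, then $\delta$ is bounded below there, and $\zeta$ is bounded. If $k=\infty$, then $\delta\ge cN^{-1/2}$ and $V=O(N^{-1/2})$ there. Population gradient descent keeps $v=0$ in this case, because $m\equiv0$. The empirical gradient is Lipschitz on bounded sets, and at each population iterate it has variance $O(1/N)$. By induction, $v_t=O_P(N^{-1/2})$ for every fixed $t$. In both cases, we conclude that $\zeta_t=O(\delta_t)$ throughout.

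On any tube $\|\zeta\|\le C\delta$, the functions $F,F_\tau,F_{\tau\tau}$ are $O(\delta)$. After enlarging $q$, it follows that on the tube
$$-\kappa Q_\zeta\text{ is coercive},\qquad\kappa Q,\ \kappa Q_\tau,\ \kappa Q_{\tau\tau}=O(\delta),\qquad\kappa Q_{\tau\zeta},\ \kappa Q_{\zeta\zeta}=O(1).\tag{8}$$

**First differences.** Let $p_t=(\zeta_{t+1}-\zeta_t)/\lambda_t=Q(\tau_t,\zeta_t)$. With bars denoting averages along the step,
$$p_{t+1}-p_t=h_t\kappa_t\big(\bar Q_\zeta\,p_t+\bar Q_\tau\big).$$
Since $\kappa$ changes by a bounded factor along a step, this has the form (6). At the first iterate, $\kappa$ is bounded below, so $p=O(\delta)$ there by (8). Hence $p_t=O(\delta_t)$.

**Second differences.** Let $z_t=(p_{t+1}-p_t)/\lambda_t$. Let $P$ be the quadratic interpolating $\zeta$ at $\tau_t,\tau_{t+1},\tau_{t+2}$. Between these nodes, $P$ and $P'$ are $O(\delta)$, and
$$P''=\frac{2\lambda_tz_t}{\lambda_t+\lambda_{t+1}}.$$
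The function $Q(\tau,P(\tau))$ takes the values $p_t,p_{t+1},p_{t+2}$ at the nodes. A second divided difference is half a weighted average of the second derivative. Therefore
$$z_{t+1}-z_t=\frac{\lambda_t+\lambda_{t+1}}2\,\operatorname{avg}\big[Q_\zeta P''+Q_{\tau\tau}+2Q_{\tau\zeta}P'+Q_{\zeta\zeta}(P',P')\big].$$
By (8) and $\lambda_{t+1}\le C\lambda_t$, the right side equals $h_t\kappa_t\operatorname{avg}[Q_\zeta]\,z_t+O(h_t\delta_t)$. This is again (6). At the first iterate, $z=\bar Q_\zeta p+\bar Q_\tau=O(\delta)$. Hence $z_t=O(\delta_t)$.

**Interpolation.** For $0\le x\le\lambda_t$, set
$$\zeta(\tau_t+x)=\zeta_t+p_tx+z_t\,x^2(x-\lambda_t)/\lambda_t.$$
The values and first derivatives match at the nodes, and the stated bounds follow. ∎

### B.4 The Gaussian limit

**Lemma B.4.** If $1\ll\bar r(t_N)\ll N$, then $r_{t_N}/\bar r(t_N)\to1$ in probability.

*Proof.* On $I(q)$, Lemmas B.2 and B.3 give $A_l=A_l^\infty(v_\infty)+O(\omega^{7/8})$ at the iterates. If $\gamma=0$, then by (3) each step increases $r^3$ by $3\eta a_*(1+O(\omega^{7/8}))$. If $\gamma>0$, each step increases $re^{\gamma r}$ by an amount between two positive constants.

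Sum these increments, noting that $I(q)$ is entered in bounded time and that $q$ may be arbitrarily large. For $1\ll\rho\ll N$, the time $t$ at which $r$ first reaches $\rho$ then satisfies $\bar r(t)=(1+o_P(1))\rho$. Monotonicity of $r_t$ gives the claim. ∎

For $k\ge1$, define
$$X=V/n,\qquad X_0=X_b,\qquad X_1=X_0'-X_0/2.$$
Then
$$X_l(\tau)=N^{-1/2}\sum_i\sqrt r\,\psi_l(rs_i)\,(H^{-1}\xi_i)_b.$$

**Lemma B.5.** Let $k\geq1$.

(a) If $N^{1/(2k+1)}\ll e^{\tau_N}\ll N$, then $X(\tau_N+\cdot)\Rightarrow G$ in $C^2$ on compact sets. For two such sequences whose distance tends to infinity, the joint limit consists of independent copies of $G$.

(b) For $\tau\in I(q)$, $l\in\{0,1\}$ and $x>0$, we have $\mathbb P(|X_l(\tau)|\le x)\le C(x+n)$.

*Proof.* The summand $\sqrt r\,\varphi(rs)H^{-1}\xi$ has mean $O(r^{-1/2})$ and third absolute moment $O(\sqrt r)$. Its mixed second moment at $r$ and $r'$ is
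$$\sqrt{rr'}\int\varphi(rs)\varphi(r's)\,H^{-1}\Big(\int\xi\xi^\top d\mu_s\Big)H^{-1}ds.$$
When $r\to\infty$ with $r'/r$ fixed, this tends to the covariance of $G$. It is always $O(\sqrt{rr'}/(r+r'))$, which vanishes for distant windows. In (a), $\mathbb EX=O(r^{-k}/n)\to0$ with derivatives. Lyapunov's central limit theorem gives the finite-dimensional limits, and (4) gives tightness in $C^2$.

The same computation with $\psi_l$ shows that $\operatorname{Var}X_l$ is bounded below for large $q$, and that the Lyapunov ratio is $O(n)$. The Berry–Esseen theorem then gives (b), whatever the mean of $X_l$. ∎

**Proof of Theorem 4.1.** In the stated range, $\delta/n\to0$. By Lemma B.3, $v(\tau)/n-X(\tau)\to0$ in probability, uniformly on compact windows around $\log\rho_N$. By Lemma B.4 and monotonicity, $\log r_{t_N(\tau)}-\log\rho_N\to\tau$ locally uniformly in probability. Lemma B.5(a) gives the first limit, and (1) gives the second. The same argument gives independent joint limits for distant windows. ∎

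### B.5 Proof of Theorem 4.2

Passing to subsequences, we may assume $T\to\infty$, since bounded horizons are trivial. Then $\tau_T=\log\bar r(T)+o_P(1)$. The steps before $I(q)$ contribute $O(1)$ phases.

Along the curve of Lemma B.3, let
$$\beta(\tau)=\frac{b(\tau)}{\sqrt{e^{2\tau}+\|w^\perp(\tau)\|^2}},$$
so that $D(t)=|\beta(\tau_t)|$. With two derivatives,
$$e^\tau\beta=(v_\infty)_b+V_b+O(\delta).\tag{9}$$

**Step 1: the population regime has no unlearning.** If $k=0$, then $e^\tau\beta$ is close to $b_\infty$ and $e^\tau\beta'$ is close to $-b_\infty$ on $I(q)$. So $|\beta|$ decreases there, and the theorem follows.

Let $1\le k<\infty$, and consider $q\le r\le N^{1/(2k+1)}/\theta$ for a large constant $\theta$. Fix a small $c_2>0$. By (4), the probability that $K_jn(j)>c_2e^{-kj}$ in some window of this range is at most
$$Cc_2^{-2}\sum_je^{(2k+1)j}/N\le Cc_2^{-2}\theta^{-2k-1}.$$
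Off this event, (5) and (9) show that $r^{k+1}\beta$ is close to $(u_k)_b$ and $r^{k+1}\beta'$ is close to $-(k+1)(u_k)_b$. Again $|\beta|$ decreases and does not vanish.

For all $k\ge1$, it remains to treat
$$J=\Big[\log\max\big(q,\,N^{1/(2k+1)}/\theta\big),\ \log\bar r(T)+1\Big].$$
This interval, which may be empty, has length $L_N+O(1)$. On it $\sigma\le Cn$. So on $[j,j+1]$, $X_l$ and its first four derivatives are at most $C(1+K_j)$, which w.h.p. is $O(\omega^{-1/8})$.

**Step 2: all zeros are transversal.** We claim that w.h.p.
$$|X_l|+|X_l'|\ge\omega^{1/2}\quad\text{on }J,\qquad l=0,1.\tag{10}$$
Place a grid of mesh about $\omega(j)^{1/4}$ in $[j,j+1]$. If (10) fails at a point of this window, Taylor's formula gives $|X_l|\le C\omega(j)^{3/8}$ at the nearest grid point. By Lemma B.5(b) and a union bound, this has probability $O(\omega(j)^{1/8})$. Now sum using (2) and enlarge $q$.

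**Step 3: phases correspond to zeros.** Put $Y_0=e^\tau\beta/n$ and $Y_1=e^\tau\beta'/n=Y_0'-Y_0/2$. By (9), $Y_l-X_l$ and its derivative are $O(\omega^{3/4})$.

Outside the set $\{|X_l|<\omega^{1/2}/2\}$, the functions $X_l$ and $Y_l$ have the same nonzero sign. On each component of this set, both are strictly monotone by (10). So on any subinterval of $J$, their numbers of zeros differ by at most two, and $Y_l$ changes sign at each of its zeros.

Since $X_l''=O(\omega^{-1/8})$, the derivative $Y_l'$ keeps its sign and has size at least $\omega^{1/2}/2$ within distance $c\omega^{5/8}$ of a zero of $Y_l$. So $Y_l$ has no other zero there. Within this distance of a zero of $Y_0$, we also have $|Y_0|\le Cc\,\omega^{1/2}$, so $Y_1\ne0$ if $c$ is small. Thus all zeros of $Y_0$ and $Y_1$ are distinct and separated by $c\omega^{5/8}$.

These zeros are exactly the turning points of $|\beta|$. The iterates have spacing $\lambda=O(\omega^2)$, so each monotone piece between two turning points contains a full step. A step that straddles a turning point cannot create an additional increasing run. Therefore
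$$U(T)=\tfrac12\sum_{l=0,1}\#\{\tau\in J:\ \tau\le\tau_T,\ X_l(\tau)=0\}+O(1).\tag{11}$$
Likewise, the zeros of $X_0$ count the sign changes of the bias, up to $O(1)$.

**Step 4: a tail bound for each window.** Fix $l$, and let $Z_j$ be the number of zeros of $X_l$ in $[j,j+1)$. Suppose $Z_j\ge z\ge8$, and divide the window into $\lfloor z/4\rfloor$ equal cells. Some cell contains four zeros. By Rolle's theorem, $|X_l|\le C(1+K_j)z^{-4}$ on that cell.

So either $K_j>z$, or $|X_l|\le Cz^{-3}$ at the left endpoint of some cell. By (4) and Lemma B.5(b),
$$\mathbb P(Z_j\ge z)\le C\big(z^{-2}+z\,\omega(j)\big).$$
Let $\tilde Z_j=Z_j\mathbf 1\{Z_j\le\omega(j)^{-1/3}\}$. Then $\mathbb P(\tilde Z_j\ge z)\le Cz^{-2}$, so these variables are uniformly integrable. Also $\mathbb P(Z_j\ne\tilde Z_j)\le C\omega(j)^{2/3}$. By (2), w.h.p. $Z_j=\tilde Z_j$ in every window meeting $J$. With (11), this settles the case of bounded $L_N$.

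**Step 5: a law of large numbers.** Let $L_N\to\infty$. Up to a constant factor, the limit of $X_l$ in Lemma B.5(a) is
$$G_l(\tau)=\int_0^\infty e^{\tau/2}\psi_l(e^\tau a)\,dW(a),$$
where $W$ is a Brownian motion. Differentiation replaces $\psi_l$ by $\psi_l/2+a\psi_l'$, so $\operatorname{Var}G_l'/\operatorname{Var}G_l=\nu_l^2$.

We use two classical facts about a nonzero centered stationary Gaussian process with $C^1$ paths (Azaïs and Wschebor, 2009). Its zeros are almost surely simple (Bulinskaya's lemma). Its expected number of zeros per unit length is $1/\pi$ times the square root of the above variance ratio (Rice's formula).

The number of zeros in an interval is $C^1$-continuous at any function whose zeros are simple and avoid the endpoints. Discard the first $\sqrt{L_N}$ windows of $J$. By Lemma B.5(a), along any sequence of the remaining windows, $\tilde Z_j$ converges in law to a variable of mean $\nu_l/\pi$. Pairs at distance at least $\sqrt{L_N}$ have independent limits.

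For fixed $z$, the average of $\min(\tilde Z_j,z)$ over the windows therefore has a convergent mean and a vanishing variance. Uniform integrability lets us send $z\to\infty$ and ignore the discarded and boundary windows. This gives
$$L_N^{-1}\sum_j\tilde Z_j\to\nu_l/\pi\quad\text{in probability}.$$
Substituting into (11) completes the proof. ∎

### B.6 Test error and generalization time

**Proof of Proposition 4.3.** Each weight is at most $Ce^{-\gamma r}$. Their sum is $e^{-\gamma r}(N/r)A_0$, and $A_0\ge c$ by Lemma B.2. So each point has share $O(r/N)$.

Almost surely there are at most $d+1$ support vectors when both labels occur. Indeed, they satisfy $w^\top x_i+b=y_i$ with $w\ne0$. If $d+2$ of them had the same label, they would lie on a hyperplane. If they had mixed labels, the determinant with rows $(x_i,1,y_i)$ would vanish, and it is a nonzero polynomial in the inputs. Both events have probability zero. With Lemma B.4, this proves (a).

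Part (b) follows from Lemma B.1, since (1) and $\mathcal E\le1$ give $\mathcal E\le C\|v\|/r$. ∎

**Proof of Theorem 4.4.** Let $t(j)$ be the first time with $\bar r(t)\ge e^j$. Consider the events
$$\mathcal E(t(3j+1))>\Lambda\max\big(\mathcal E(t(3j)),\ \mathcal E(t(3j+2))\big).$$
There are $(1/3-o(1))L_N$ such triples before $T$ in the range of Theorem 4.1.

The functions $\varphi(a)$, $\varphi(ea)$ and $\varphi(e^2a)$ decay at different rates, so they are linearly independent. Hence $(G(0),G(1),G(2))$ has an everywhere positive density. Since $\Gamma$ is positively homogeneous and positive away from zero, the event
$$e^{-1/2}\Gamma(G(1))>\Lambda\max\big(\Gamma(G(0)),\ e^{-1}\Gamma(G(2))\big)$$
has probability $p_\Lambda>0$, and its boundary has probability zero. By Theorem 4.1 and its proof, our events have probabilities tending to $p_\Lambda$, and distant pairs are asymptotically independent. Chebyshev's inequality gives the result with $c_\Lambda=p_\Lambda/4$. ∎

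**Proof of Theorem 4.5.** The hypotheses imply $1\ll\rho_N\ll N$. Let $\theta$ be a large constant.

*Upper bound.* For $r_t\ge N/q$, Lemma B.1 gives $\mathcal E\le C/N\le\epsilon$. For $\theta\rho_N\le r_t\le N/q$, with $j=\lfloor\tau_t\rfloor$, Lemma B.3 and the proof of Lemma B.2 give
$$\mathcal E\le Cr^{-k-1}+C(1+K_j)(Ne^j)^{-1/2}.$$
The first term is at most $C\epsilon/\theta$. By (4), the probability that the second exceeds $\epsilon/2$ for some such $j$ is at most $C\sum_j(N\epsilon^2e^j)^{-1}\le C/\theta$. So w.h.p. the error stays below $\epsilon$ once $r_t\ge\theta\rho_N$.

*Lower bound.* Take $r=\rho_N/\theta$. The first iterate beyond this level has $v=v_\infty+V(\log r)+o(\sigma)$. If $k=0$, then $\rho_N\le2/\epsilon$, and (1) gives $\mathcal E\ge c\theta\epsilon>\epsilon$.

If $k\ge1$, then $\sigma/r\ge c\sqrt\theta\,\epsilon$. For small fixed $x>0$,
$$\mathbb P(|V_b|\le x\sigma)\le C\sqrt x+o(1).$$
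When $n\ge\sqrt x\,r^{-k}$, this follows from Lemma B.5(b). Otherwise it follows from (5) and Chebyshev's inequality. Take $x=\theta^{-1/4}$. By (1), w.h.p. $\mathcal E\ge c\theta^{1/4}\epsilon>\epsilon$ at this iterate.

Lemma B.4 converts both bounds into bounds on $\bar r(T_Q(\epsilon))$.

Finally, by Lemma B.1 every training margin is at least $\gamma r_t-C(1+r_t/N)$. If $\gamma>0$ and $N$ is large, this is positive once $r_t$ exceeds a constant. ∎

**Proof of Corollary 4.6.** Here $\rho_N=N^{1-o(1)}$ and $\rho_N\ll N$. Choose $\theta_N\to\infty$ with $\theta_N\rho_N\ll N$. By Theorem 4.5, with probability tending to one, $T_Q(\epsilon)$ lies between the deterministic times at which $\bar r$ reaches $\rho_N/\theta_N$ and $\theta_N\rho_N$. At both times, $L_N=\big(\frac{2k}{2k+1}+o(1)\big)\log N$. Since $U$ is nondecreasing, Theorem 4.2 gives the claim. ∎
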